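\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\g}{\mathfrak g}
\newcommand{\w}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}
\title{A Short Convergence Proof for Zeroth-Order Stochastic Block Coordinate Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu and Ho analyzed two zeroth-order methods for nonconvex composite problems over a product of convex sets, block mirror descent (ZS-BMD) and approximate block conditional gradient (ZS-BCCG), together with their two-phase versions. We derive the four convergence theorems from one deterministic inequality for a single block update. That inequality is a weighted sum of four instances of strong convexity. It allows an arbitrary gradient error and an inexact subproblem, and it holds for every stepsize up to twice the reciprocal block Lipschitz constant. The assumptions are unchanged, the constants are no larger, and the oracle complexity of finding an $(\epsilon,\Lambda)$-solution follows.
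\end{abstract}

\section{Introduction}
We consider the stochastic composite problem
\begin{equation}\label{pro}
\Phi^*=\min_{x\in X}\{\Phi(x)=f(x)+\chi(x)\},\qquad f(x)=\E_\xi[F(x,\xi)],
\end{equation}
with $\Phi^*$ finite. Here $X=X_1\times\cdots\times X_b\subseteq\R^n$, each $X_s\subseteq\R^{n_s}$ is closed and convex, and $\chi(x)=\sum_s\chi_s(x^{(s)})$ with $\chi_s:\R^{n_s}\to\R$ convex. The function $f$ is smooth but need not be convex. A stochastic zeroth-order oracle (SZO) supplies values of $F$ and no derivatives.

Ghadimi and Lan \cite{GL} introduced the random output index and the two-phase selection used below, and Ghadimi, Lan and Zhang \cite{GLZ} carried them over to composite problems. Stochastic block mirror descent is due to Dang and Lan \cite{DL}. Solving the projection subproblem by conditional gradient steps is the sliding technique of Lan and Zhou \cite{LZ}; see \cite{QLX,BG} for nonconvex and zeroth-order versions. Yu and Ho \cite{YH} combined these techniques. Their main result consists of expectation bounds for ZS-BMD and approximate ZS-BCCG (their Theorems 3 and 7) and tail bounds for the two-phase versions (their Theorems 4 and 8). It leads to the bound
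\begin{equation}\label{YHbound}
\mathcal O\Big\{\frac{bn}{\epsilon}\log_2\frac1\Lambda+\frac{b^2n(M^2+\sigma^2)}{\epsilon^2}\log_2\frac1\Lambda+\frac{n(M^2+\sigma^2)}{\Lambda\epsilon}\log_2^2\frac1\Lambda\Big\}
\end{equation}
on the SZO calls needed for an $(\epsilon,\Lambda)$-solution, that is, a point whose generalized gradient has squared norm above $\epsilon$ with probability at most $\Lambda$.

The shortest earlier argument we know that reaches stepsizes $2/L$ with a Bregman distance is that of \cite{GLZ}, which \cite{YH} follows. It proves descent in terms of the \emph{noisy} generalized gradient, splits a cross term using the Lipschitz continuity of the projection, and uses that continuity again to return to the true generalized gradient. For inexact subproblems, \cite{YH} needs a second descent argument and an estimate of the distance between exact and inexact projections.

We instead compare the actual update with the noise-free update through the values of their subproblems. Such a comparison appears in Reddi et al.\ \cite{RSPS} and Li and Li \cite{LL} for exact Euclidean steps with small stepsizes, and the case $t=0$ of Lemma \ref{key} is a form of their idea. Fatkhullin and He \cite{FH} use the optimal value of the noise-free subproblem as a stationarity measure, with stepsizes up to $1/(2L)$ and a Moreau envelope in the potential. For convex Euclidean problems, Condat and Richt\'arik \cite{CR} prove a pointwise inequality for the Moreau envelope with the same shape as ours: one term linear in the noise and one quadratic. We have not seen the full Lemma \ref{key} elsewhere.

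This paper makes three contributions.

(\textbf{i}) Lemma \ref{key} replaces both descent arguments, the conversion from the noisy generalized gradient, and the estimate for inexact projections. Each expectation bound follows by summing it.

(\textbf{ii}) The two-phase methods are treated as one method. Their descent analysis uses only half of Lemma \ref{key}, works with $\Phi$ itself, and has no stochastic cross term.

(\textbf{iii}) We recover Theorems 3, 4, 7 and 8 of \cite{YH} with their stated constants, and \eqref{YHbound} with $b$ in place of $b^2$. All auxiliary lemmas are proved here. The results of \cite{YH} on unconstrained problems and on the Frank--Wolfe gap play no part in \eqref{YHbound} and are not treated.

\medskip
\textbf{Notation:} Norms are Euclidean. The $s$th blocks of $x$ and $\nabla f$ are $x^{(s)}$ and $\nabla_sf$, and $U_s$ embeds $\R^{n_s}$ as the $s$th block of $\R^n$.

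\section{Preliminary}
We work under the assumptions of \cite{YH}, with positive constants $L_f$, $L_s$, $M$, and we write $\hat L=\max_sL_s$.

\begin{ass}\label{a1}
For $x\in X$, $\E[\nabla F(x,\xi)]=\nabla f(x)$ and $\E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{ass}
\begin{ass}\label{a2}
For almost every $\xi$, the function $h=F(\cdot,\xi)$ has an $L_f$-Lipschitz gradient on $\R^n$ and satisfies
\begin{equation}\label{lip}
\|\nabla_sh(x+U_sd)-\nabla_sh(x)\|\le L_s\|d\|\qquad(x\in\R^n,\ d\in\R^{n_s},\ 1\le s\le b).
\end{equation}
\end{ass}
\begin{ass}\label{a3}
$\|\nabla f(x)\|\le M$ on $X$.
\end{ass}

For $\mu>0$ and $u\sim N(0,I_n)$ independent of $\xi$, put
\[
f_\mu(x)=\E f(x+\mu u),\qquad G_\mu(x,\xi,u)=\frac{F(x+\mu u,\xi)-F(x,\xi)}{\mu}\,u .
\]
One evaluation of $G_\mu$ counts as one SZO call, and $G_{\mu,m}(x)$ denotes the mean of $m$ independent evaluations. Set $\Phi_\mu=f_\mu+\chi$, $\Phi_\mu^*=\inf_X\Phi_\mu$, and
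\[
\beta^2=n\mu^2L_f^2,\qquad \nu^2=2(n+4)(M^2+\sigma^2)+\tfrac12\mu^2L_f^2(n+4)^3 .
\]
The next estimates are standard and go back to Nesterov and Spokoiny \cite{NS}.

\begin{lem}\label{gauss}
Both $f$ and $f_\mu$ satisfy \eqref{lip}, $\Phi_\mu^*$ is finite, and $\|\nabla f_\mu-\nabla f\|\le\beta$. For $x\in X$,
\[
\E G_{\mu,m}(x)=\nabla f_\mu(x),\qquad \E\|G_{\mu,m}(x)-\nabla f_\mu(x)\|^2\le\nu^2/m .
\]
\end{lem}
\begin{proof}
Averaging preserves Lipschitz bounds, and Taylor's formula gives $|f_\mu-f|\le n\mu^2L_f/2$. By Gaussian integration by parts,
\[
\nabla f_\mu(x)=\E\nabla f(x+\mu u)=\mu^{-1}\E[f(x+\mu u)u]=\E G_\mu(x,\xi,u).
\]
The first equality gives $\|\nabla f_\mu-\nabla f\|\le\mu L_f\E\|u\|\le\beta$. Finally, $G_\mu=(\ip{\nabla F(x,\xi)}{u}+\rho)u$ with $|\rho|\le\mu L_f\|u\|^2/2$, and $\E\|\nabla F(x,\xi)\|^2\le M^2+\sigma^2$. The moments $\E[\ip au^2\|u\|^2]=(n+2)\|a\|^2$ and $\E\|u\|^6=n(n+2)(n+4)$ therefore give $\E\|G_\mu\|^2\le\nu^2$. Averaging $m$ copies divides the variance by $m$.
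\end{proof}

The bounds of \cite{YH} are stated with $\w\sigma^2=4(n+4)[2M^2+\sigma^2+\mu^2L_f^2(n+4)^2]$. To compare with them we use
\begin{equation}\label{compare}
\nu^2\le\w\sigma^2/2,\qquad \beta^2\le\tfrac1{108}\mu^2L_f^2(n+4)^3\le\tfrac14\mu^2L_f^2(n+3)^3,
\end{equation}
where $(n+2+2)^3\ge108n$ by the inequality of arithmetic and geometric means.

\section{Constrained composite optimization: ZS-BMD}
\subsection{One block update}
Let $\phi_s$ be differentiable and $1$-strongly convex on $X_s$, so that
\[
D_s(v,y):=\phi_s(v)-\phi_s(y)-\ip{\nabla\phi_s(y)}{v-y}\ge\tfrac12\|v-y\|^2 .
\]
Fix $x\in X$, a block $s$ and $\alpha>0$. For $g\in\R^{n_s}$, the block subproblem minimizes
\[
q_g(v)=\alpha\big[\ip g{v-x^{(s)}}+\chi_s(v)-\chi_s(x^{(s)})\big]+D_s(v,x^{(s)})
\]
over $v\in X_s$. Note that $q_g(x^{(s)})=0$. For $G\in\R^n$, the generalized gradient $\cP(x,G,\alpha)$ has blocks
\[
\cP_s(x,G,\alpha)=\alpha^{-1}\big(x^{(s)}-\arg\min\nolimits_{X_s}q_{G^{(s)}}\big).
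\]
For $\delta\ge0$, call $y\in X_s$ a \emph{$\delta$-step for $g$} if
\begin{equation}\label{step}
\ip{g+\alpha^{-1}[\nabla\phi_s(y)-\nabla\phi_s(x^{(s)})]}{v-y}+\chi_s(v)-\chi_s(y)\ge-\delta\qquad\text{for all }v\in X_s .
\end{equation}
We need the classical three-point property \cite{CT}, whose short proof is included in the Appendix.

\begin{lem}\label{three}
The minimizer of $q_g$ is a $0$-step for $g$. Every $\delta$-step $y$ for $g$ satisfies
\begin{equation}\label{growth}
q_g(y)-q_g(v)\le\alpha\delta-\tfrac12\|v-y\|^2\qquad\text{for all }v\in X_s .
\end{equation}
Consequently $\cP(x,\cdot,\alpha)$ is $1$-Lipschitz.
\end{lem}

The following lemma carries the whole analysis.

\begin{lem}\label{key}
Let $h$ satisfy \eqref{lip}, let $\Psi=h+\chi$, and let $0<\alpha\le2/L_s$. Form $x^+$ from $x$ by replacing block $s$ with a $\delta$-step for $g=\nabla_sh(x)+e$, where $e\in\R^{n_s}$ is arbitrary. Put $\pi=\cP_s(x,\nabla h(x),\alpha)$ and $t=\max\{\alpha L_s-1,0\}\in[0,1]$. Then
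\begin{equation}\label{keyineq}
\Psi(x^+)\le\Psi(x)-(1-t)\frac\alpha2\|\pi\|^2+t\alpha\ip e\pi+(1+t)\Big(\frac\alpha2\|e\|^2+\delta\Big).
\end{equation}
\end{lem}
\begin{proof}
Let $y$ be the new block, let $q=q_{\nabla_sh(x)}$, and let $z=x^{(s)}-\alpha\pi$ be the minimizer of $q$. The quadratic upper bound implied by \eqref{lip} gives
\[
\alpha[\Psi(x^+)-\Psi(x)]\le q(y)-D_s(y,x^{(s)})+\tfrac{\alpha L_s}2\|y-x^{(s)}\|^2\le q(y)+\tfrac t2\|y-x^{(s)}\|^2 .
\]
We have $q_g=q+\alpha\ip e{\cdot-x^{(s)}}$. Use \eqref{growth} to compare each of $y,z$ with the other and with $x^{(s)}$:
\begin{align*}
q(y)-q(z)&\le\alpha\ip e{z-y}-\tfrac12\|z-y\|^2+\alpha\delta &&\text{(weight $1$)},\\
q(z)&\le-\tfrac12\alpha^2\|\pi\|^2 &&\text{(weight $1-t$)},\\
q(z)-q(y)&\le-\tfrac12\|z-y\|^2 &&\text{(weight $t$)},\\
q(y)+\tfrac12\|y-x^{(s)}\|^2&\le\alpha\ip e{z-y}+\alpha^2\ip e\pi+\alpha\delta &&\text{(weight $t$)}.
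\end{align*}
The weighted sum is
\[
q(y)+\tfrac t2\|y-x^{(s)}\|^2\le-\tfrac{1-t}2\alpha^2\|\pi\|^2+t\alpha^2\ip e\pi+(1+t)\big[\alpha\ip e{z-y}-\tfrac12\|z-y\|^2+\alpha\delta\big].
\]
The bracket is at most $\alpha^2\|e\|^2/2+\alpha\delta$. Divide by $\alpha$.
\end{proof}

\subsection{ZS-BMD method}
\begin{framed}
\noindent\textbf{ZS-BMD method} \cite{YH}

\noindent\textbf{Input:} $x_1\in X$, $\mu>0$, block probabilities $p_1,\dots,p_b$, and for $1\le k\le T$ stepsizes $\alpha_k>0$, batch sizes $T_k$ and weights $c_k\ge0$ with $C=\sum_kc_k>0$.

\noindent\textbf{Step $k=1,\dots,T$:} Form $G_k=G_{\mu,T_k}(x_k)$ from fresh samples. Independently draw a block $s=i_k$ with probability $p_s$. Obtain $x_{k+1}$ from $x_k$ by replacing that block with the minimizer of $q_{G_k^{(s)}}$, where $x=x_k$ and $\alpha=\alpha_k$.

\noindent\textbf{Output:} $x_R$, where $R$ is independent of the run and $\Prob\{R=k\}=c_k/C$.
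\end{framed}
\noindent In practice one computes only block $i_k$ of $G_k$ and stops at $x_R$. Write $\bar p=\max_sp_s$.

\begin{thm}\label{bmd}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\alpha_k\le2/\hat L$, and let $c_k=\alpha_k\min_sp_s(1-L_s\alpha_k/2)$. Then ZS-BMD satisfies
\[
\E\|\cP(x_R,\nabla f(x_R),\alpha_R)\|^2\le\frac{4[\Phi_\mu(x_1)-\Phi_\mu^*]+4\bar p\,\nu^2\sum_{k=1}^T\alpha_k/T_k}{C}+2\beta^2 .
\]
\end{thm}
\begin{proof}
Put $\pi_k=\cP(x_k,\nabla f_\mu(x_k),\alpha_k)$. Apply Lemma \ref{key} with $h=f_\mu$, and average over the block and the samples given $x_k$. The linear term has mean zero by Lemma \ref{gauss}. In each block $1-t\ge1-L_s\alpha_k/2$ and $1+t\le2$, so
\[
\E[\Phi_\mu(x_{k+1})\mid x_k]\le\Phi_\mu(x_k)-\tfrac12c_k\|\pi_k\|^2+\bar p\,\nu^2\alpha_k/T_k .
\]
As $\Phi_\mu$ is bounded below, all terms are integrable by induction. Summing over $k$ gives
\[
\tfrac12C\,\E\|\pi_R\|^2\le\Phi_\mu(x_1)-\Phi_\mu^*+\bar p\,\nu^2\textstyle\sum_k\alpha_k/T_k .
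\]
By Lemmas \ref{gauss} and \ref{three}, $\|\cP(x_R,\nabla f(x_R),\alpha_R)\|^2\le2\|\pi_R\|^2+2\beta^2$.
\end{proof}

\begin{rmk}
Theorem 3 of \cite{YH} is this statement with $8\w\sigma^2$ in place of $4\nu^2$ and $\frac12\mu^2L_f^2(n+3)^3$ in place of $2\beta^2$. It follows by \eqref{compare}. The last step of the proof in \cite{YH} drops a factor that is at least $1$ from the smoothing term. That factor does not arise here, because the bias is added after averaging.
\end{rmk}

\section{Constrained composite optimization: ZS-BCCG}
\begin{framed}
\noindent\textbf{Approximate ZS-BCCG method} \cite{YH}

\noindent Given tolerances $\delta_k\ge0$, run ZS-BMD with the minimizer in Step $k$ replaced by a $\delta_k$-step for $G_k^{(s)}$.
\end{framed}
\noindent In \cite{YH} the step is the output of a conditional gradient loop whose stopping test is exactly \eqref{step}. That loop makes no SZO calls, and we use nothing about it except the test. The choice $\delta_k=0$ gives ZS-BMD.

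\begin{thm}\label{bccg}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\alpha_k\le1/\hat L$, and let $0\le c_k\le\alpha_k\min_sp_s$. Then approximate ZS-BCCG satisfies
\[
\E\|\cP(x_R,\nabla f(x_R),\alpha_R)\|^2\le\frac{2[\Phi(x_1)-\Phi^*]+2\sum_{k=1}^T\delta_k+\sum_{k=1}^T\bar p\,\alpha_k(\nu^2/T_k+\beta^2)}{C}.
\]
\end{thm}
\begin{proof}
Apply Lemma \ref{key} with $h=f$. Now $t=0$, so there is no linear term. By Lemma \ref{gauss}, $G_k$ estimates $\nabla f(x_k)$ with mean squared error at most $\nu^2/T_k+\beta^2$. Hence
\[
\E[\Phi(x_{k+1})\mid x_k]\le\Phi(x_k)-\tfrac12c_k\|\cP(x_k,\nabla f(x_k),\alpha_k)\|^2+\tfrac12\bar p\,\alpha_k(\nu^2/T_k+\beta^2)+\delta_k .
\]
Take expectations and sum over $k$.
\end{proof}

\begin{rmk}
Theorem 7 of \cite{YH} is the case $c_k=\alpha_k\min_sp_s(1-L_s\alpha_k)$, with the numerator
\[
2[\Phi(x_1)-\Phi^*]+6\sum_k\delta_k+\sum_k\max_s\{p_s(L_s^{-1}+4\alpha_k)\}\Big[\frac{2\w\sigma^2}{T_k}+\frac{\mu^2}2L_f^2(n+3)^3\Big].
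\]
By \eqref{compare}, each of these terms is at least the corresponding term of ours.
\end{rmk}

\section{Two-phase optimization scheme}
One scheme contains both two-phase methods of \cite{YH}.
\begin{framed}
\noindent\textbf{Two-phase ZS-BMD ($\delta=0$) and two-phase ZS-BCCG ($\delta>0$)}

\noindent\textbf{Optimization phase:} Make $S$ independent runs from $x_1$ with $p_s=1/b$, $\alpha_k=\alpha\le1/\hat L$, $T_k=T'$, $\delta_k=\delta$ and $R$ uniform on $\{1,\dots,T\}$. Call the outputs $\bar x_1,\dots,\bar x_S$.

\noindent\textbf{Post-optimization phase:} Using $\cT$ fresh samples, output the candidate $\bar x_*$ that minimizes $\|\cP(\bar x_i,G_{\mu,\cT}(\bar x_i),\alpha)\|$.
\end{framed}
\noindent Write $\g(x)=\cP(x,\nabla f(x),\alpha)$. Theorem \ref{bccg} with $c_k=\alpha/b$ gives
\begin{equation}\label{B}
\E\|\g(\bar x_i)\|^2\le B:=\frac{2b[\Phi(x_1)-\Phi^*+T\delta]}{\alpha T}+\frac{\nu^2}{T'}+\beta^2 .
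\end{equation}
The remaining step is the selection argument of \cite{GL}.

\begin{thm}\label{two}
Under Assumptions \ref{a1}--\ref{a3}, for every $\lambda>0$,
\[
\Prob\big\{\|\g(\bar x_*)\|^2\ge6B+12\beta^2+12\lambda\nu^2/\cT\big\}\le2^{-S}+S/\lambda .
\]
\end{thm}
\begin{proof}
Let $m=\min_i\|\g(\bar x_i)\|$ and $d=\max_i\|G_{\mu,\cT}(\bar x_i)-\nabla f_\mu(\bar x_i)\|$. By Lemmas \ref{gauss} and \ref{three}, the score of candidate $i$ is within $d+\beta$ of $\|\g(\bar x_i)\|$. Thus
\[
\|\g(\bar x_*)\|^2\le(m+2\beta+2d)^2\le3m^2+12\beta^2+12d^2 .
\]
Markov's inequality and the independence of the runs give $\Prob\{m^2\ge2B\}\le2^{-S}$. Since $\E d^2\le S\nu^2/\cT$, Markov's inequality also gives $\Prob\{d^2\ge\lambda\nu^2/\cT\}\le S/\lambda$.
\end{proof}

Theorems 4 and 8 of \cite{YH} follow by substituting their parameters, as the Appendix verifies. For the complexity bound it is quicker to choose parameters directly.

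\begin{cor}\label{cx}
Let $0<\epsilon\le1$ and $0<\Lambda\le1/2$, and let $\Delta>0$ be an upper bound on $\Phi(x_1)-\Phi^*$. Choose
\[
S=\Big\lceil\log_2\frac2\Lambda\Big\rceil,\quad T=\Big\lceil\frac{96b\Delta}{\alpha\epsilon}\Big\rceil,\quad T'=\Big\lceil\frac{24\nu^2}\epsilon\Big\rceil,\quad \cT=\Big\lceil\frac{96S\nu^2}{\Lambda\epsilon}\Big\rceil,
\]
with $\delta\le\Delta/T$ and $\mu^2L_f^2(n+4)^3\le\min\{\epsilon,M^2\}$. Then $\bar x_*$ is an $(\epsilon,\Lambda)$-solution of \eqref{pro}. The number of SZO calls is
\[
\mathcal O\Big\{\frac b\epsilon\log_2\frac1\Lambda+\frac{bn(M^2+\sigma^2)}{\epsilon^2}\log_2\frac1\Lambda+\frac{n(M^2+\sigma^2)}{\Lambda\epsilon}\log_2^2\frac1\Lambda\Big\},
\]
where the implied constant depends only on $\Delta/\alpha$.
\end{cor}
\begin{proof}
Take $\lambda=2S/\Lambda$ in Theorem \ref{two}. The failure probability is at most $\Lambda$, and by \eqref{compare} the threshold is at most
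\[
\frac{24b\Delta}{\alpha T}+\frac{6\nu^2}{T'}+18\beta^2+\frac{24S\nu^2}{\Lambda\cT}\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon6+\frac\epsilon4<\epsilon .
\]
There are at most $S(TT'+\cT)$ calls, and $\nu^2\le3(n+4)(M^2+\sigma^2)$.
\end{proof}

\begin{rmk}
Corollary \ref{cx} implies \eqref{YHbound}. The saving of a factor $b$ needs no new idea. It comes from keeping the factor $\bar p=1/b$ in front of the variance, which is discarded in \cite[Corollary 2]{YH}.
\end{rmk}

\section{Concluding remarks}
Inequality \eqref{keyineq} separates two stepsize regimes. Up to $1/L_s$, only the mean squared error of the gradient estimate matters, so bias, variance and subproblem error simply add. Between $1/L_s$ and $2/L_s$ a term linear in the error appears, and Theorem \ref{bmd} removes it by working with $\Phi_\mu$. In this second regime \eqref{keyineq} is an equality for exact unconstrained Euclidean steps on $h(x)=L_s\|x\|^2/2$ with $\chi=0$, so the linear term is not an artifact of the proof.

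\section{Appendix}
\begin{proof}[Proof of Lemma \ref{three}]
Let $y$ minimize $q_g$. Compare $y$ with $y+\eta(v-y)$, use the convexity of $\chi_s$, divide by $\eta$ and let $\eta\downarrow0$. This gives \eqref{step} with $\delta=0$. For any $y$, the definition of $D_s$ shows that $q_g(v)-q_g(y)-D_s(v,y)$ is $\alpha$ times the left side of \eqref{step}. This proves \eqref{growth}. If $y,y'$ minimize $q_g,q_{g'}$, adding the two instances of \eqref{growth} that compare them gives $\|y-y'\|^2\le\alpha\ip{g-g'}{y'-y}$. Hence $\|y-y'\|\le\alpha\|g-g'\|$ in every block.
\end{proof}

\noindent\textbf{The constants in Theorems 4 and 8 of \cite{YH}.}
Fix an integer budget $\w T\ge1$ and $\w D>0$, and put
\begin{gather*}
N=n+4,\quad V=N(2M^2+\sigma^2),\quad \theta=\sqrt{V/\w T},\quad D^2=[\Phi(x_1)-\Phi^*]/\hat L,\quad r=bL_f^2D^2N/\w T,\\
\w L=\max\{L_f,\hat L\},\qquad \omega=2+\hat L/\min_sL_s,\qquad H=\hat L^2D^2+\hat L .
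\end{gather*}
In both theorems $\mu^2\le bD^2/(N^2\w T)$ and
\[
T'=\Big\lceil\min\big\{\max\{\theta\w T/A,\ \kappa N\},\ \w T\big\}\Big\rceil,\qquad T=\lfloor\w T/T'\rfloor .
\]
The parameters $(\alpha,\delta,A,\kappa)$ are $(1/\hat L,\,0,\,\w L\w D,\,1)$ for ZS-BMD and $(1/(2\hat L),\,1/(3T),\,\w D/\omega,\,\omega)$ for ZS-BCCG. The theorems assert that
\begin{equation}\label{their}
\Prob\big\{\|\g(\bar x_*)\|^2\ge16B^\sharp+3r+32\lambda(V+r)/\cT\big\}\le2^{-S}+(S+1)/\lambda ,
\end{equation}
where, with $\gamma=\max\{\theta/A,1\}$ and $\gamma'=\max\{\kappa N/\w T,1\}$,
\[
B^\sharp=\begin{cases}
64b\w L\theta(\gamma\w D+D^2/\w D)+(64\gamma'+33)b\w L^2D^2N/\w T&\text{for ZS-BMD},\\[2pt]
8b\omega\theta(2\gamma\w D+H/\w D)+b\omega[(16\gamma'+1)L_f^2D^2+8H]N/\w T&\text{for ZS-BCCG}.
\end{cases}
\]

\begin{proof}[Proof of \eqref{their}]
Since $\mu^2L_f^2N^3\le r$, we have $\nu^2\le2V+r/2$ and $\beta^2\le r/108$. By Theorem \ref{two} it suffices to show that $B\le2B^\sharp$. Rounding a number that is at least $1$ changes it by at most a factor $2$, so $1/T\le4(\theta/A+\kappa N/\w T)$. Also $V/T'\le\max\{A\theta,\theta^2\}=\gamma A\theta$. With $K=2(\hat LD^2+T\delta)/\alpha$, \eqref{B} gives
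\[
B\le4bK(\theta/A+\kappa N/\w T)+2\gamma A\theta+r .
\]
For ZS-BMD, $K\le2\w L^2D^2$, so
\[
B\le\w L\theta(8bD^2/\w D+2\gamma\w D)+9b\w L^2D^2N/\w T\le B^\sharp .
\]
For ZS-BCCG, $K\le4H$, so
\[
B\le16b\omega H(\theta/\w D+N/\w T)+2\gamma\theta\w D/\omega+r\le2B^\sharp.\qedhere
\]
\end{proof}

\end{document}
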